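# CLT FOR SPECTRAL STATISTICS OF LARGE SAMPLE COVARIANCE MATRICES WITH DEPENDENT COORDINATES

Claude

*Autonomous unpublished manuscript*

Let $B_n=(1/N)\sum_{k\le N}T_n^{1/2}X_kX_k^\top T_n^{1/2}$, where the $X_k$ are i.i.d. isotropic vectors in $\mathbb R^n$ satisfying $\operatorname{Var}(X_k^\top MX_k)\le\kappa\operatorname{tr}M^2$ for all symmetric $M$. No independence, symmetry or higher moment is required of the coordinates. Suppose that $n/N\to c>0$, that $T_n$ is bounded with a nonzero limiting spectrum, and that two Lindeberg conditions hold. We show that linear spectral statistics have Gaussian limits along subsequences, for test functions whose derivative has compact support and satisfies a Dini condition. The mean and covariance differ from those for normal data by two explicit terms. One is linear in the fourth cumulant tensor. The other is quadratic in it, vanishes for independent coordinates, and is shown by example to occur.

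Eigenvalue counts are universal. Under the variance bound alone, for all $n$, $N$ and $T_n$, the expected spectral distribution is within $K(\kappa)/n$ of its deterministic equivalent. The standard deviation of the number of eigenvalues below a point is given, up to a bounded error, by a formula free of the law of $X_k$, and this number is asymptotically normal whenever its variance diverges.

*Key words and phrases.* Linear spectral statistics, dependent coordinates, fourth cumulant tensor, eigenvalue counting function, rate of convergence.

## 1. Introduction

Tests on a large covariance matrix are calibrated by limit theorems for sample eigenvalues. Most of these theorems take an observation to be a linear image of a vector with independent coordinates, and data seldom come with such a guarantee. For the limiting spectral distribution this matters little. For fluctuations it matters, as the following example shows.

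Let $X,Y,X_1,\dots,X_N$ be i.i.d. in $\{-1,1\}^n$ with $\mathsf EXX^\top=I$. Let $B=N^{-1}\sum X_kX_k^\top$ and $n/N\to c$. The variables $(X_k^\top X_l)^2$, $k<l$, are uncorrelated, so
$$\operatorname{Var}\operatorname{tr}B^2=2(N-1)N^{-3}\big(\mathsf E(X^\top Y)^4-n^2\big).\tag{1.1}$$
For independent signs this tends to $4c^2$. Now let $n=4^d$, index the coordinates by $t\in\mathbb F_4^d$, and put $X(t)=(-1)^{\operatorname{Tr}q(t)}$. Here $q$ is a uniformly chosen polynomial of degree at most two, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. (This is a Reed–Muller code, familiar from the theory of locally correctable codes.) Any three coordinates are independent, and each quadratic form has at most twice the variance it has for independent signs. Yet (1.1) tends to $8c^2$ (see Section 6). Neither the marginals nor the law of $|X|$ reveal the difference.

Our purpose is to determine how dependence among the coordinates affects the fluctuations. Throughout, $X,Y,Y',X_1,X_2,\dots$ are i.i.d. in $\mathbb R^n$, with a law that may depend on $n$, and
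$$\mathsf EXX^\top=I,\qquad \operatorname{Var}(X^\top MX)\le\kappa\operatorname{tr}M^2\quad\text{for all real symmetric }M.\tag{1.2}$$
This condition involves only moments of order at most four. It holds for standardized four-wise independent coordinates with bounded fourth moments, for scaled spherical 4-designs, and for isotropic laws with bounded Poincaré constant.

Let $T_n$ be real, nonrandom and nonnegative definite, with spectral distribution $H_n$. Put $c_n=n/N$ and
$$B_n=\frac1N\sum_{k=1}^NT_n^{1/2}X_kX_k^\top T_n^{1/2}.$$
For $z\in\mathbb C^+$ let $\underline m_n(z)$ be the unique solution in $\mathbb C^+$ of
$$z=-\frac1{\underline m}+c_n\int\frac{t\,dH_n(t)}{1+t\underline m},\tag{1.3}$$
and extend it to $\mathbb C^-$ by conjugation. It is the Stieltjes transform of $(1-c_n)I_{[0,\infty)}+c_nF^{c_n,H_n}$ for a distribution function $F^{c_n,H_n}$. On $(0,\infty)$ this distribution function is continuous, and $\underline m_n$ has boundary values satisfying (1.3) [Marčenko and Pastur (1967), Silverstein and Choi (1995)]. With $F^{B_n}$ the empirical spectral distribution, set
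$$G_n(x)=n\big[F^{B_n}(x)-F^{c_n,H_n}(x)\big].$$

Bai and Silverstein (2004) proved that $\int f\,dG_n$ has a Gaussian limit for analytic $f$ and i.i.d. coordinates with the Gaussian fourth moment. They traced the moment restriction to the covariance of two quadratic forms, their identity (1.15), which has to be evaluated at random resolvents. Pan and Zhou (2008) and Najim and Yao (2016) treated other fourth moments, still for independent coordinates.

Independence is not needed for the convergence of $F^{B_n}$ [Bai and Zhou (2008)]. Nor is it needed for local laws, which hold up to factors $n^\varepsilon$ in regular parts of the spectrum when all moments of quadratic forms are controlled [Fan, Ma, Paquette and Wang (2026), Ma and Misiakiewicz (2026)]. Central limit theorems are known for certain unconditional vectors [Guédon, Lytova, Pajor and Pastur (2014)], for elliptical laws [Hu, Li, Liu and Zhou (2019)], and in the framework for structured dependence of Yin and Zhou (2026). To our knowledge, all of these restrict the fourth moments beyond (1.2) and arrive at a correction linear in the fourth cumulants.

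Define the fully symmetric tensor
$$\Theta_{abcd}=\mathsf EX(a)X(b)X(c)X(d)-\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc},$$
which is the fourth cumulant tensor when $\mathsf EX=0$. We also view it as an $n^2\times n^2$ matrix, of norm at most $\kappa+2$. Put
$$\Theta_1(M_1,M_2)=\sum\Theta_{abcd}(M_1)_{ab}(M_2)_{cd},\qquad \Theta_2(M_1,\dots,M_4)=\operatorname{tr}\big[\Theta(M_1\otimes M_2)\Theta(M_3\otimes M_4)\big].$$
On symmetric matrices $\Theta_2$ is symmetric in its four arguments. With $q_M(X)=X^\top MX-\operatorname{tr}M$, we have for symmetric $M_1,M_2$
$$\mathsf E\,q_{M_1}(X)q_{M_2}(X)=2\operatorname{tr}M_1M_2+\Theta_1(M_1,M_2).\tag{1.4}$$
Finally let $V_n(z)=\underline m_n(z)T_n(I+\underline m_n(z)T_n)^{-1}$.

**THEOREM 1.1.** *Assume:*

(a) *(1.2) holds with $\kappa$ independent of $n$, and $n/N\to c\in(0,\infty)$;*

(b) *$\|T_n\|$ is bounded and $H_n\to H$ weakly, where $H$ is not the point mass at $0$;*

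(c) *for nonreal $z_1,z_2$ and $V_i=V_n(z_i)$, the following limit exists:*
$$\theta(z_1,z_2)=\lim_n\Big[\frac1N\Theta_1(V_1,V_2)+\frac1{2N^2}\Theta_2(V_1,V_1,V_2,V_2)\Big];\tag{1.5}$$

(d) *for $z\in\mathbb C^+$, $V=V_n(z)$ and $\varepsilon>0$,*
$$\frac1N\mathsf E|q_V(X)|^2I_{\{|q_V(X)|>\varepsilon N\}}\to0,\qquad\frac1{N^2}\mathsf E|X^\top VY|^4I_{\{|X^\top VY|>\varepsilon N\}}\to0.$$

*Let $f_1,\dots,f_r$ be real absolutely continuous functions, each having a compactly supported derivative with*
$$\int_0^1\frac{\omega(t)^2}t\,dt<\infty,\qquad\omega(t)=\sup_{|y|\le t}\int|f'(x+y)-f'(x)|\,dx.\tag{1.6}$$
*Then $(\int f_1\,dG_n,\dots,\int f_r\,dG_n)$ converges weakly to a Gaussian vector with*
$$\mathsf EX_f=\lim_{\varepsilon\downarrow0}\frac1\pi\int f'(x)\,\Im\mathcal M(x+i\varepsilon)\,dx,\tag{1.7}$$
$$\operatorname{Cov}(X_f,X_g)=\lim_{\varepsilon\downarrow0}\frac1{2\pi^2}\iint f'(x)g'(y)\,\Re\big[\mathcal V(x+i\varepsilon,y-i\varepsilon)-\mathcal V(x+i\varepsilon,y+i\varepsilon)\big]dx\,dy.\tag{1.8}$$
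*Here, with $\underline m=\lim\underline m_n$,*
$$\mathcal M(z)=\tfrac12\log(1-a(z,z))-\tfrac12\theta(z,z),\qquad\mathcal V(z_1,z_2)=-2\log(1-a(z_1,z_2))+\theta(z_1,z_2),$$
$$a(z_1,z_2)=c\int\frac{\underline m(z_1)\underline m(z_2)t^2\,dH(t)}{(1+t\underline m(z_1))(1+t\underline m(z_2))}.$$

Condition (c) only names the limit. The functions in (1.5) are analytic and locally bounded, so every subsequence has a further subsequence along which (c) holds.

Condition (d) holds when $|q_V(X)|^2/n$ and $|X^\top VY|^4/n^2$ are uniformly integrable. This is so for laws with bounded Poincaré constant. It is also so for i.i.d. coordinates with a fixed law and finite fourth moment, as one sees by splitting each coordinate into a bounded part and a part small in $L^4$. In that case $\Theta_2=O(n)$, so the second term of (1.5) disappears. When $\theta=0$ we recover the real case of Bai and Silverstein (2004).

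For $T_n=I$ the law of $X$ enters through two numbers,
$$\theta_1=\lim n^{-1}\operatorname{Var}|X|^2-2,\qquad\theta_2=\lim n^{-2}\mathsf E(X^\top Y)^4-3.$$
If $f(1+c+2\sqrt c\cos\vartheta)=\sum_j\hat f_j\cos j\vartheta$, and $\mathsf E^0X_f$ denotes the mean for normal data, then
$$\mathsf EX_f=\mathsf E^0X_f+\frac{\theta_1}2\hat f_2+\frac{\theta_2}2\hat f_4,\qquad\operatorname{Var}X_f=\frac12\sum_{j\ge1}j\hat f_j^2+\frac{\theta_1}4\hat f_1^2+\frac{\theta_2}2\hat f_2^2.\tag{1.9}$$
The opening example satisfies (a)–(d) with $\theta_1=-2$ and $\theta_2=2$.

Bai and Silverstein also observed that $G_n$ is not tight as a process. Our second theorem describes $G_n(x)$ itself, and there neither correction affects the leading order. For $x>0$ put
$$v_n(x)=\frac1{\pi^2}\ln\Big(1+N\frac{(\Im\underline m_n(x))^2}{|\underline m_n'(x)|}\Big),$$
with $v_n(x)=0$ when $\Im\underline m_n(x)=0$.

**THEOREM 1.2.** *Assume only (1.2). There is a constant $K$, depending only on $\kappa$, such that for all $n$, $N$ and $T_n$:*

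(i) $\sup_x|\mathsf EF^{B_n}(x)-F^{c_n,H_n}(x)|\le K/n$;

(ii) $\big|(\operatorname{Var}G_n(x))^{1/2}-v_n(x)^{1/2}\big|\le K$ *for all $x>0$.*

*Moreover:*

(iii) *$G_n(x)/\sqrt{v_n(x)}\to N(0,1)$ in distribution along any sequence of dimensions, sample sizes, laws, matrices and points for which $\kappa$ is fixed and $v_n(x)\to\infty$.*

Edges, cusps and arbitrary ratios $n/N$ are included, and there is no Lindeberg condition. For $T_n=I$ and independent entries, Götze and Tikhomirov (2014) obtained the rate in (i) under eight moments, or under four moments with entries of size $O(n^{1/4})$. Results of type (iii) go back to Costin and Lebowitz (1995). For sample covariance matrices with $T_n=I$ and matching moments, see Dallaporta (2010).

In the proofs we take $T=T_n$ to be invertible. Projecting $X$ onto the range of $T$ preserves (1.2), $\underline m_n$, $G_n$ and the quantities in (c) and (d), and it only lowers $n$. Let $\mathsf E_k$ be conditional expectation given $X_1,\dots,X_k$, and put $L_n(z)=\int\log(\lambda-z)\,dG_n(\lambda)$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the spectral, Hilbert–Schmidt and trace norms. Constants $K$ depend only on $\kappa$, except where (a)–(d) are in force.

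**LEMMA 1.1.** (i) *Assume* (a)–(d). *Any finite family of variables $\pi^{-1}\int f'(x)\Im L_n(x+i\varepsilon)\,dx$, with $\varepsilon>0$ and $f'$ integrable and compactly supported, converges weakly to a Gaussian vector. Its means and covariances are the integrals in (1.7) and (1.8), each variable being taken with its own $\varepsilon$.*

(ii) *Assume only (1.2). If $x>0$, $0\le k\le l\le N$ and $N-k\le16(N-l+1)$, then $\mathsf E|(\mathsf E_l-\mathsf E_k)G_n(x)|^2\le K$.*

We show here that Theorem 1.1 follows from this lemma and Theorem 1.2(i). Let $g=f'$, let $g_\varepsilon$ be its convolution with the Poisson kernel of width $\varepsilon$ (with $g_0=g$), and put $\mathcal I(g)=-\int gG_n\,dx$. Then
$$\mathcal I(g)=\int f\,dG_n,\qquad \mathcal I(g_\varepsilon)=\frac1\pi\int g(x)\Im L_n(x+i\varepsilon)\,dx.$$
It suffices to prove
$$\lim_{\varepsilon\downarrow0}\sup_n\mathsf E|\mathcal I(g-g_\varepsilon)|^2=0,\tag{1.10}$$
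which also gives the existence of the limits (1.7) and (1.8).

Let $B^{(k)}$ be $B_n$ without its $k$th term, and let $M=N^{-1}T^{1/2}(B^{(k)}-z)^{-1}T^{1/2}$. Restoring that term changes $\Im L_n(z)$ by $\arg(1+X_k^\top MX_k)$. This differs from $\arg(1+\operatorname{tr}M)$ by at most $K|q_M(X_k)|/|1+\operatorname{tr}M|$. We have
$$\|M\|_2^2\le\frac{\|T\|\,\Im\operatorname{tr}M}{N\Im z},\qquad|1+\operatorname{tr}M|\ge\max\big(\Im\operatorname{tr}M,\ \Im z/|z|\big),$$
and therefore
$$\mathsf E|(\mathsf E_k-\mathsf E_{k-1})\Im L_n(z)|^2\le\frac{K|z|}{N(\Im z)^2}.\tag{1.11}$$

Put $k_j=N-\lfloor16^{-j}N\rfloor$ and $\Delta_j=\mathsf E_{k_{j+1}}-\mathsf E_{k_j}$ for $j\ge0$. For $0\le\varepsilon\le1$ write $g_\varepsilon=(g-g_{2^{-j}})_\varepsilon+g_{\varepsilon+2^{-j}}$. Applying Lemma 1.1(ii) to the first part and (1.11) to the second gives
$$\|\Delta_j\mathcal I(g_\varepsilon)\|_{L^2}\le K\int|g-g_{2^{-j}}|+K2^{-j}\le K\sum_{i=0}^j2^{i-j}\omega(2^{-i})+K2^{-j}.$$
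By (1.6) the right side is square summable in $j$, and it does not depend on $n$ or $\varepsilon$. Also $|\mathsf E\mathcal I(g-g_\varepsilon)|$ and each $\|\Delta_j\mathcal I(g-g_\varepsilon)\|_{L^2}$ are at most $K\int|g-g_\varepsilon|$, which tends to zero. The $\Delta_j$ are orthogonal, so dominated convergence gives (1.10).

The remaining proofs add the observations one at a time while the spectral parameter moves along a characteristic. This idea goes back to Marčenko and Pastur (1967). It is related to the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), and to the continuous flows of Huang and Landon (2019) and von Soosten and Warzel (2019).

Section 2 analyzes one step. The main point is in Section 3. Along the flow, $\Theta_1$ is driven by $\Theta_2$, while $\Theta_2$ is nearly conserved, and the tails of quadratic and bilinear forms behave in the same way. This is why there are two corrections and two Lindeberg conditions. Section 4 controls the Stieltjes transform at all scales. Section 5 proves Lemma 1.1 and Theorem 1.2, and Section 6 contains the deterministic calculations and the example.

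## 2. Adding one observation

For complex $M$ and $v$, (1.2) gives
$$\begin{gathered}\mathsf E|q_M(X)|^2\le\kappa\|M\|_2^2,\qquad\operatorname{Var}|MX|^2\le\kappa\|M\|^2\|M\|_2^2,\\ \mathsf E|v^\top X|^4\le K|v|^4,\qquad\mathsf E|X^\top MY|^4\le K\|M\|_2^4.\end{gathered}\tag{2.1}$$

Let $A$ be a nonrandom complex symmetric matrix with $\Im A\le0$. Put $W_k=A+\sum_{j\le k}X_jX_j^\top$ and $R_k(\zeta)=(W_k-\zeta)^{-1}$. For $\eta=\Im\zeta>0$ and $R=R_k(\zeta)$,
$$\|R\|\le1/\eta,\qquad\eta R^*R\le\Im R,\tag{2.2}$$
with equality in the second relation when $A$ is real. Fix an integer $m$ and $\zeta\in\mathbb C^+$, and suppose that $s\in\mathbb C^+$ satisfies
$$s=\operatorname{tr}(A+mb-\zeta)^{-1},\qquad b=1/(1+s).\tag{2.3}$$
For $k\le m$ define
$$\zeta_k=\zeta-(m-k)b,\qquad\eta_k=\Im\zeta_k,\qquad S_k=bR_k(\zeta_k),\qquad J_k=bR_{k-1}(\zeta_k),$$
$$\tau_k=\frac{\eta_k}{|\Im b|},\qquad\nu_k=\eta_k\Im s,\qquad h_k=\tau_k^{-1/2},\qquad\delta_k=\nu_k^{-1/2},\qquad\rho_k=\frac{|b|}{\eta_k}=\delta_kh_k.$$
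We call this system a *flow* if $\nu_m\ge2$. One may think of $\tau_k$ as the number of steps left before $\zeta_k$ reaches the real axis, and of $\nu_k$ as the number of eigenvalues seen from $\zeta_k$.

We have $\tau_{k-1}=\tau_k+1$, and $\nu_k/\tau_k=|b|^2(\Im s)^2\le1$ does not depend on $k$. Hence $h_k\le\delta_k$ and $h_k^2\le\rho_k\le1/\nu_k$. For fixed $i>0$ and $l\ge0$,
$$\sum_{j\le k}\delta_j^ih_j^{2+l}\le K\delta_k^ih_k^l.\tag{2.4}$$
The error in the Stieltjes transform is measured by
$$\sigma_k=b(\operatorname{tr}R_k(\zeta_k)-s)=\operatorname{tr}S_k+b-1,\qquad e_k=\sigma_k/\rho_k.$$
Thus $e_0=0$ and $|e_k|\le2n$. By (2.2), $\|S_k\|_2^2\le h_k^2+\rho_k^2|e_k|$.

Let $\Gamma_k\ge1+|e_{k-1}|$ be a function of $X_1,\dots,X_{k-1}$, to be chosen later. In estimates for step $k$, the symbol $O(y)$ denotes a quantity bounded by $K\Gamma_k^{p_0}y$. Here $p_0$ is an absolute constant, large enough for the finitely many products that occur. Put $\gamma=\max_k\mathsf E\Gamma_k^{p_0}$.

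Within step $k$ we write $S=S_{k-1}$ and $\sigma=\sigma_{k-1}$, and we omit the index $k$ elsewhere. Let
$$\alpha=\operatorname{tr}SJ,\quad t_0=\sigma+\alpha,\quad u=q_J(X_k),\quad t=t_0+u,\quad r=JX_k,\quad U=\frac{rr^\top}{1+t}.$$
The resolvent and Sherman–Morrison identities give
$$J=S+SJ,\qquad1+t=b\big(1+X_k^\top R_{k-1}(\zeta_k)X_k\big),\qquad S_k=J-U.$$
By (2.2), $|r|^2\le\rho|1+t|$. Therefore
$$\|S\|,\|J\|,\|U\|_1\le\rho,\qquad\|S\|_2^2,\|J\|_2^2,|\alpha|\le h^2+K\rho^2\Gamma,\qquad|t_0|\le K\rho\Gamma.\tag{2.5}$$
In particular $\mathsf E_{k-1}|t|^2=O(h^2)$ and $\mathsf E_{k-1}|r|^4=O(h^4)$.

**LEMMA 2.1.** *Write $D=S_k-S=-rr^\top+\widetilde D$. Then $\|D\|\le2\rho$, $\|D\|_2=O(\delta h)$, and*
$$\mathsf E_{k-1}\|D\|_1^2=O(h^4),\qquad\mathsf E_{k-1}\|\widetilde D\|_2^2=O(\delta^2h^4),\qquad\|\mathsf E_{k-1}D\|_2=O(\delta h^3).$$
*If the matrix $L$ is a function of $X_1,\dots,X_{k-1}$, then $\mathsf E_{k-1}|\operatorname{tr}LD|^2=O(\delta^2h^4)\|L\|_2^2$.*

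PROOF. We have $D=SJ-U$ and $U=rr^\top-tU$, so $\widetilde D=SJ+tU$. The first four bounds follow from (2.5). For $\|L\|_2=1$, the variable $r^\top Lr$ has conditional mean $\operatorname{tr}LJ^2=O(\delta h^2)$ and conditional variance at most $\kappa\rho^4$. This gives the last claim, and also
$$|\mathsf E_{k-1}t\,r^\top Lr|\le|t_0|\,O(\delta h^2)+K\|J\|_2\rho^2=O(\delta^2h^3).$$
The bound on the mean now follows from $\mathsf E_{k-1}D=-SJ^2+\mathsf E_{k-1}(t\,rr^\top-t^2U)$. □

To measure tails, define for $w\in\mathbb C$ the convex function $\varphi(w)=|w|^3/(1+|w|)$, and let $\psi(w)=\varphi(w^2)$. Put
$$\Phi_1(M)=\mathsf E_Y\varphi(q_M(Y))\le K\|M\|_2^2,\qquad\Phi_2(M)=\mathsf E_{Y,Y'}\psi(Y^\top MY')\le K\|M\|_2^4.$$
We will use $\varphi(w+d)\le K(\varphi(w)+|d|^2)$ and $\psi(w+d)\le K(\psi(w)+|d|^4)$.

**LEMMA 2.2.** *There is $c_1>0$ such that, on $\Omega_k=\{\rho\Gamma\le c_1\}$, we have $|t_0|\le1/4$ and*
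$$e_k=\frac{\tau_k}{\tau_{k-1}}\Big(1+\frac\alpha{1+t_0}\Big)e_{k-1}-\xi_k,\qquad|\xi_k|\le K.\tag{2.6}$$
*With $M=J^2-\alpha J$, we have on the same event*
$$|\mathsf E_{k-1}\xi_k|+\mathsf E_{k-1}|\xi_k|^2\le K\big(\rho^{-1}\|M\|_2\|J\|_2+\rho\Gamma\|J\|_2^2+\Phi_1(J)\big)\le K\|J\|_2^2.\tag{2.7}$$

PROOF. For small $c_1$, (2.5) gives $|t_0|\le1/4$, $|\alpha|\le K\rho$ and $\|S\|_2\le K$. Since $\sigma_k=\sigma+\alpha-\operatorname{tr}U$, (2.6) holds with $\rho\xi=\operatorname{tr}U-\alpha+\alpha\sigma/(1+t_0)$. The identity $\operatorname{tr}J^2-\alpha-\alpha^2=\operatorname{tr}SM$ yields
$$y:=(1+t)\xi=\rho^{-1}\Big(q_M(X_k)+\operatorname{tr}SM+\frac{\alpha\sigma u}{1+t_0}\Big).$$
Put $\ell=\rho^{-1}\|M\|_2+\rho\Gamma\|J\|_2$, so that $\ell\le K\|J\|_2$. Then $\mathsf E_{k-1}|y|^2\le K\ell^2$ and $|\mathsf E_{k-1}y|\le K\ell\|J\|_2$. Moreover,
$$|\xi|\le2|y|+KI_{\{|u|>1/4\}},\qquad(1+t_0)\xi=y-u\xi,\qquad(1+|u|)I_{\{|u|>1/4\}}\le K\varphi(u).$$
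These relations and the Cauchy–Schwarz inequality give (2.7). □

The eigenvalues of $W_k-\zeta_k$ lie in $\mathbb C^-$. Using principal logarithms, set
$$Z_k=\operatorname{tr}\log(W_k-\zeta_k)-\operatorname{tr}\log(A-\zeta_0)-k(b-1-\log b).$$

**LEMMA 2.3.** *Write $\Im(Z_k-Z_{k-1})=\Im u_k+\varepsilon_k$. Then*
$$\big|\mathsf E_{k-1}\varepsilon_k+\tfrac12\Im\big(\operatorname{tr}J^2+\Theta_1(J,J)\big)\big|+\mathsf E_{k-1}\varepsilon_k^2\le K\Phi_1(J)+O(\delta h^2).$$

PROOF. Moving $\zeta_{k-1}$ to $\zeta_k$ adds $\operatorname{tr}\log(I-S)$ to the first term of $Z_k$. The new observation adds $\log(1+X_k^\top R_{k-1}(\zeta_k)X_k)$, whose imaginary part lies in $[0,\pi)$. Since $\arg b\in(-\pi,0)$, the sum of this logarithm and $\log b$ is $\log(1+t)$. Using $1-b=\operatorname{tr}S-\sigma$, we get
$$Z_k-Z_{k-1}=u+[\log(1+t)-t]+\alpha+\operatorname{tr}[\log(I-S)+S].$$
The last two terms sum to $\frac12\operatorname{tr}J^2+O(\rho h^2)$. Because $|\Im\log(1+t)|\le\pi$, both $|\Im(\log(1+t)-t+t^2/2)|$ and $|\Im(\log(1+t)-t)|^2$ are at most $K\varphi(t)\le K\varphi(u)+K|t_0|^2$. Finally, $\mathsf E_{k-1}t^2=t_0^2+2\operatorname{tr}J^2+\Theta_1(J,J)$ by (1.4). □

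## 3. Evolution of the fourth-order quantities

Condition (1.2) bounds $\Phi_1(J_k)$ and $\Theta_1(J_k,J_k)$ only by $O(h_k^2)$, which is the order of the main terms. For general matrices nothing better is true. We show that along a flow the initial matrix controls them, up to errors smaller by the factor $\delta_k$.

**LEMMA 3.1.** $\mathsf E\Phi_1(J_k)\le K\big(\Phi_1(S_0)+m\Phi_2(S_0)+\gamma\delta_kh_k^2\big)$.

PROOF. We start with $\Phi_2$. Taylor's formula gives
$$\psi(w+d)\le\psi(w)+\nabla\psi(w)\cdot d+K|w|^2\min(1,|w|^2)|d|^2+K|d|^4,\qquad|\nabla\psi(w)|\le K|w|^3.$$
Take $w=Y^\top SY'$ and $d=Y^\top DY'=-(Y^\top r)(Y'^\top r)+Y^\top\widetilde DY'$, and average over $X_k,Y,Y'$. We use (2.1), Hölder's inequality and Lemma 2.1.

In the gradient term $D$ may be replaced by $\mathsf E_{k-1}D$, so that term is $O(h^3\cdot\delta h^3)$. The last term is at most $K\mathsf E_{k-1}\|D\|_2^4=O(\delta^2h^6)$. The contribution of $\widetilde D$ to the middle term is $O(h^2\cdot\delta^2h^4)$.

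For the rest of the middle term, averaging $|Y^\top r|^2|Y'^\top r|^2$ over $X_k$ gives at most $K\Pi$, where $\Pi=|JY|^2|JY'|^2$. As a function of $Y,Y'$, this has mean $O(h^4)$ and standard deviation $O(\delta h^4)$. With expectations over $Y,Y'$,
$$\mathsf E\big[|w|^2\min(1,|w|^2)\Pi\big]\le\mathsf E|w|^4\,\mathsf E\Pi+(\mathsf E|w|^4\operatorname{Var}\Pi)^{1/2}=O(h^8+\delta h^6).$$
Thus $\mathsf E_{k-1}\Phi_2(S_k)\le\Phi_2(S)+O(\delta h^6)$, and (2.4) gives
$$\mathsf E\Phi_2(S_k)\le\Phi_2(S_0)+K\gamma\delta_kh_k^4.\tag{3.1}$$

For $\Phi_1$ we use
$$\varphi(w+d)\le\varphi(w)+\nabla\varphi(w)\cdot d+K\min(1,|w|)|d|^2+K\varphi(d),\qquad|\nabla\varphi(w)|\le K|w|,$$
with $w=q_S(Y)$ and $d=q_D(Y)=-(Y^\top r)^2+r^\top r+q_{\widetilde D}(Y)$. The gradient term averages to $O(h\cdot\delta h^3)$. The last two terms are bounded by a constant times
$$\min(1,|w|)\big(|Y^\top r|^4+|r|^4\big)+\varphi(|r|^2)+|q_{\widetilde D}(Y)|^2+\psi(Y^\top JX_k).$$
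The average of $|Y^\top r|^4$ over $X_k$ is at most $K|JY|^4$. Both $|JY|^2$ and $|r|^2$ equal $\|J\|_2^2$ plus a variable with second moment $O(\delta^2h^4)$. Hence the first three summands average to $O(h^5+\delta^2h^4)$. The fourth averages to $\Phi_2(J)\le K\Phi_2(S)+K\|SJ\|_2^4$. Therefore
$$\mathsf E_{k-1}\Phi_1(S_k)\le\Phi_1(S)+K\Phi_2(S)+O(\delta h^4).$$
Sum this using (3.1) and (2.4), and note that $\Phi_1(J)\le K\Phi_1(S)+O(\delta^2h^4)$. □

Now consider a second flow, marked by primes, or the complex conjugate of one. Suppose that it is driven by the same observations, and that $\tau_k',\nu_k'$ are within constant factors of $\tau_k,\nu_k$. Let $\Gamma_k$ serve for both flows.

**LEMMA 3.2.** *Each of the following variables has $L^1$ norm at most $K\gamma\delta_kh_k^2$:*
$$\Theta_1(J_k,J_k')-\Theta_1(S_0,S_0')-k\,\Theta_2(S_0,S_0,S_0',S_0'),\tag{3.2}$$
$$\operatorname{tr}S_kS_k'-\operatorname{tr}S_0S_0'-\sum_{j<k}(\operatorname{tr}S_jS_j')^2.\tag{3.3}$$

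PROOF. Suppose $L_j$ is a function of $X_1,\dots,X_{j-1}$ with $\|L_j\|_2=O(h_j^l)$, where $l=1$ or $3$. Split $\operatorname{tr}L_jD_j$ into its conditional mean and a martingale difference. Lemma 2.1 and (2.4) give
$$\mathsf E\Big|\sum_{j\le k}\operatorname{tr}L_jD_j\Big|\le K\gamma\delta_kh_k^{l+1}.\tag{3.4}$$

The definition of $\Theta_2$ gives two bounds:
$$|\Theta_2(M_1,\dots,M_4)|\le K\prod_i\|M_i\|_2,\qquad|\Theta_2(M_1,\dots,M_4)|\le K\|M_1\|_1\|M_2\|_1\|M_3\|\|M_4\|.$$
By symmetry, any two arguments may carry the trace norms in the second bound.

Expand the increment of $Q_k=\Theta_2(S_k,S_k,S_k',S_k')$ in $D$ and $D'$. By the first bound, the linear terms are covered by (3.4) with $l=3$. By the second, every other term is at most $K\rho^2(\|D\|_1^2+\|D'\|_1^2)$, whose conditional mean is $O(\delta^2h^6)$. Hence
$$\mathsf E|Q_k-Q_0|\le K\gamma\delta_kh_k^4.\tag{3.5}$$

Next expand the increment of $\Theta_1(S_k,S_k')$. The linear terms are covered by (3.4) with $l=1$. By Lemma 2.1, the term $\Theta_1(D,D')$ differs from $y=\Theta_1(rr^\top,r'r'^\top)$ by $O(\delta h^4)$ in conditional $L^1$ norm. Write the fourth moments of $X_k$ as $\Theta$ plus the three pairings. The full symmetry of $\Theta$ gives
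$$\mathsf E_{k-1}y=\Theta_2(J,J,J',J')+\Theta_1(J^2,J'^2)+2\Theta_1(JJ',JJ')=Q_{k-1}+O(\delta h^4).$$
Since $|y|\le K(|r|^4+|r'|^4)$, the concentration of $|r|^2$ and $|r'|^2$ lets us write $y=y_1+y_2$, with $y_1=O(h^4)$ and $\mathsf E_{k-1}|y_2|=O(\delta^2h^4)$. The sum of the variables $y-\mathsf E_{j-1}y$ over the steps $j\le k$ therefore has $L^1$ norm at most $K\gamma(h_k^3+\delta_k^2h_k^2)$.

Together with (3.5), this proves the bound for (3.2) with $S_k,S_k'$ in place of $J_k,J_k'$. Apply it at time $k-1$, and use $\|J-S\|_2=O(\delta h^2)$ and $|Q_0|\le Kh_k^4$, to obtain the stated form.

For (3.3), the linear terms and $\widetilde D,\widetilde D'$ are treated in the same way. The remaining term is $(X_k^\top JJ'X_k)^2$. By (2.1) it differs from $(\operatorname{tr}SS')^2$ by $O(\delta h^4)$ in conditional $L^1$ norm. □

## 4. Tightness of the Stieltjes transform at all scales

We begin with a bound that is effective when few scales are crossed.

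**LEMMA 4.1.** *There are constants $c_0\in(0,1/2)$ and $K_0\ge1$ with the following property. For any flow, any $l\le m$ and $1\le\lambda\le c_0\nu_m$,*
$$\mathsf P\Big(\max_{l\le k\le m}|e_k|>\lambda,\ |e_l|\le\lambda/4\Big)\le K(\tau_l/\tau_m)^{K_0}e^{-\lambda/2}.$$

PROOF. Take $\Gamma_k=1+|e_{k-1}|$ and $c_0\le c_1/2$. Starting at time $l$, stop when $|e_k|$ first exceeds $\lambda$. Up to that step $\Omega_k$ holds. By (2.5),
$$|\alpha/(1+t_0)|\le(1+K\lambda/\nu_k)/\tau_k,$$
so the multiplier in (2.6) has modulus at most $1+K\lambda/(\nu_k\tau_k)$. The left side of (2.7) is at most $K/\tau_k$.

The first two derivatives of $F(w)=\exp\sqrt{1+|w|^2}$ are bounded by $KF$. Since $|\xi_k|\le K$, Taylor's formula gives
$$\mathsf E_{k-1}F(e_k)\le F(e_{k-1})\exp\Big(\frac K{\tau_k}+\frac{K\lambda^2}{\nu_k\tau_k}\Big).$$
The exponents sum to at most $K+K\ln(\tau_l/\tau_m)+Kc_0\lambda$. Choose $c_0$ so that $Kc_0\le1/4$, and apply Markov's inequality to the stopped process. □

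For the rest of this section $A$ is real. By Silverstein and Bai (1995), (2.3) then has a unique solution $s_m(\zeta)\in\mathbb C^+$, which is the Stieltjes transform of a measure $\mu_m$ of mass $n$. Moreover, $\mu_m/n$ is the almost sure limiting spectral distribution, as $j\to\infty$, of
$$A\otimes I_j+j^{-1}\mathcal Z\mathcal Z^\top,\qquad\mathcal Z\text{ an }nj\times mj\text{ standard normal matrix}.\tag{4.1}$$

By uniqueness, $s_k(\zeta_k)=s$ along a flow. Put $a_k=b^2s_k'(\zeta_k)$. Then $|a_0|\le1/\tau_0$, and differentiating (2.3) gives
$$a_k=\frac{a_0}{1-ka_0}=\frac1{\beta+\tau_k},\qquad\beta=\frac1{a_0}-\tau_0.\tag{4.2}$$
If $a_0=0$, the formulas below are read in the limit $\beta\to\infty$. We have $|\beta+\tau_k|\ge\tau_k$, and hence $|\beta+\tau_k|\ge(|\beta|+\tau_k)/3$.

For real $A$ we now take
$$\Gamma_k=1+|e_{k-1}|+\eta_{k-1}^2\big|\operatorname{tr}R_{k-1}^2(\zeta_{k-1})-s_{k-1}'(\zeta_{k-1})\big|.$$
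Equality in (2.2), together with $J=S+SJ$, gives
$$\|J\|_2^2=1/\tau_k+O(\rho^2),\qquad\operatorname{tr}J^2=a_k+O(\rho^2),\qquad\alpha=a_k+O(\rho^2).\tag{4.3}$$

**LEMMA 4.2.** *For each $p\ge1$ there is $K_p$, depending only on $p$ and $\kappa$, such that for all real symmetric $A$, all $m$ and all $\zeta\in\mathbb C^+$,*
$$\big\|\Im\zeta\,(\operatorname{tr}R_m(\zeta)-s_m(\zeta))\big\|_{L^p}\le K_p.$$
*Consequently all moments of $\Gamma_k$ are bounded.*

PROOF. We may take $p\ge p_0$, and we let constants depend on $p$. Fix $A$, and let $\Lambda$ be one plus the supremum of the left side over $m$ and $\zeta$. Then $\Lambda\le1+2n$. Cauchy's formula gives $\|\Gamma_k\|_{L^p}\le6\Lambda$, so $\gamma\le K\Lambda^p$ for every flow. We will show that $\Lambda\le K\ln(2\Lambda)$.

*Step 1.* We claim that for every flow and every $\lambda>0$,
$$\mathsf P(|e_m|>\lambda)\le K\lambda^{-2p}+K\gamma\delta_m.\tag{4.4}$$
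An eigenvalue of $J$ has the form $w=b/(x-\zeta_k)$ with $x$ real, and $w-1/\tau_k=(x-\bar\zeta_k)\Im w/\eta_k$. Hence
$$\|J^2-J/\tau_k\|_2^2=\rho^2\|\Im J\|_2^2=\tfrac12\rho^2\big(\|J\|_2^2-\Re\operatorname{tr}J^2\big).$$
Put $\chi_k=|1-\tau_ka_k|=|\beta|/|\beta+\tau_k|\le2$. By (4.3), the matrix $M$ of Lemma 2.2 satisfies $\rho^{-1}\|M\|_2\le K\chi_k^{1/2}h+O(\delta h)$.

Set $\xi_k=0$ off $\Omega_k$, and let $\widehat\Phi_k=\min(\Phi_1(J_k),1/\tau_k)$. Since $\Phi_1(J)\le K/\tau_k+O(\rho^2)$, (2.7) becomes
$$|\mathsf E_{k-1}\xi_k|+\mathsf E_{k-1}|\xi_k|^2\le K\chi_k^{1/2}/\tau_k+K\widehat\Phi_k+O(\delta h^2).\tag{4.5}$$
We also have
$$e_k=\frac{\tau_k}{\tau_{k-1}}(1+a_k)e_{k-1}-\xi_k+O(\rho^2).$$
On $\Omega_k$ this follows from (2.6) and (4.3). Off $\Omega_k$ it holds because $|e_k|\le K\Gamma$ and $1\le(\rho\Gamma/c_1)^2$. Solving the recursion with (4.2) gives
$$e_m=\sum_kw_k\big(-\xi_k+O(\rho_k^2)\big),\qquad w_k=\frac{\tau_m(\beta+\tau_k)}{\tau_k(\beta+\tau_m)}.\tag{4.6}$$
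Here $|w_k|\le K$, and
$$\sum_k\frac{|w_k|\chi_k^{1/2}}{\tau_k}\le\frac{K\tau_m|\beta|^{1/2}}{|\beta|+\tau_m}\sum_k\frac{(|\beta|+\tau_k)^{1/2}}{\tau_k^2}\le K.$$

Since $\|S_0\|_2^2\le1/\tau_0$ and $m\le\tau_0$, Lemma 3.1 gives
$$\mathsf E\Phi_1(J_k)\le K\tau_k^{-1}(\tau_k/\tau_0+\gamma\delta_k).\tag{4.7}$$
As $\widehat\Phi_k\le1/\tau_k$, it follows that
$$\Big\|\sum_k\widehat\Phi_k\Big\|_{L^{2p}}\le K\sum_k\tau_k^{-1}(\tau_k/\tau_0+\gamma\delta_k)^{1/(2p)}\le K+K(\gamma\delta_m)^{1/(2p)}.$$

Stop the sum (4.6) just before the predictable process $\sum_{j\le k}\Gamma_j^{p_0}\delta_jh_j^2$ exceeds $1$. By (2.4), this alters the sum with probability at most $K\gamma\delta_m$. For martingale differences bounded by $K$, Burkholder (1973) gives
$$\Big\|\sum d_k\Big\|_{L^{2p}}\le K+K\Big\|\sum\mathsf E_{k-1}|d_k|^2\Big\|_{L^p}^{1/2}.$$
With (4.5), the stopped sum therefore has $L^{2p}$ norm at most $K+K(\gamma\delta_m)^{1/(2p)}$. Markov's inequality proves (4.4) for $\lambda\ge1$, and smaller $\lambda$ are trivial.

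*Step 2.* Suppose $1\le\lambda\le c_0\nu_m$. Let $l$ be the largest index with $\tau_l\ge e^{\lambda/(4K_0)}\tau_m$, or $l=0$ if there is none. Then $\tau_l\le2e^{\lambda/(4K_0)}\tau_m$, and either $e_l=0$ or $\delta_l\le e^{-\lambda/(8K_0)}$. Apply (4.4) to the flow up to time $l$, and Lemma 4.1 afterward. This gives
$$\mathsf P(|e_m|>\lambda)\le K\lambda^{-2p}+K\Lambda^pe^{-\lambda/K}.\tag{4.8}$$

*Step 3.* For arbitrary $\zeta=x+i\eta$, write $e(\zeta)=\eta|\operatorname{tr}R_m(\zeta)-s_m(\zeta)|$ and $\nu(\zeta)=\eta\Im s_m(\zeta)$. The latter increases continuously to $n$ as $\eta\to\infty$. Let $\lambda\ge1$ and suppose $\nu(\zeta)<\lambda/c_0$.

If $n\le\lambda/c_0$, then $e(\zeta)\le2\lambda/c_0$. Otherwise choose $\zeta'=x+i\eta'$ with $\eta'>\eta$ and $\nu(\zeta')=\lambda/c_0$. For real $y$ we have $\eta/|y-\zeta|\le\eta'/|y-\zeta'|$. Hence the Stieltjes transform $g$ of any finite positive measure satisfies $\eta|g(\zeta)-g(\zeta')|\le\eta'\Im g(\zeta')$. It follows that $e(\zeta)\le2e(\zeta')+2\lambda/c_0$.

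Thus, after a change of constants, the bound (4.8) holds for $e(\zeta)$ for all $m$, $\zeta$ and $\lambda\ge1$. Integrating it gives $\Lambda\le K\ln(2\Lambda)$, so $\Lambda\le K$. □

## 5. Convergence in distribution

PROOF OF LEMMA 1.1(i). Let $z$ range over a compact subset of $\mathbb C^+$. Take
$$m=N,\qquad\zeta=\frac{iN\Im z}{\sup_n\|T_n\|},\qquad A=\zeta-NzT^{-1},\qquad b=-z\underline m_n(z).$$
Then $\Im A\le0$, equation (2.3) is (1.3), and $S_0=V_n(z)/N$. By (b), $|b|$ and $-\Im b$ are bounded above and away from zero for large $n$. So $\tau_k$ and $\nu_k$ are of order $N$, uniformly in $k$ and $z$. Section 6 shows that
$$\Im Z_N=\Im L_n(z).\tag{5.1}$$
Lemma 4.1 with $l=0$ and the bound $|e_k|\le2n$ show that all moments of $e_k$ are bounded. We may therefore take $\gamma\le K$.

Consider the flows for $z_1$ and $z_2$, using the conjugate flow for a point in $\mathbb C^-$. Let $y_k=\operatorname{tr}S_kS_k'$. Then $|y_k|\le n\rho_k\rho_k'\le K/N$ and $Ny_0\to a(z_1,z_2)$. This limit has modulus less than one, since $N\|S_0\|_2^2\le N/(N+\tau_N)$. The numbers $y_0/(1-ky_0)$ satisfy $y_k=y_0+\sum_{j<k}y_j^2$ up to an error $K/N^2$. By (3.3) and Gronwall's inequality,
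$$\mathsf E\Big|y_k-\frac{y_0}{1-ky_0}\Big|\le KN^{-3/2}.$$
Combining this with (3.2) and (c), we obtain, in $L^1$,
$$\sum_k\operatorname{tr}J_kJ_k'\to-\log(1-a(z_1,z_2)),\qquad\sum_k\Theta_1(J_k,J_k')\to\theta(z_1,z_2).\tag{5.2}$$
By (1.4), $\sum_k\mathsf E_{k-1}u_ku_k'\to\mathcal V(z_1,z_2)$ in $L^1$.

Condition (d) and (2.1) give $N\Phi_1(S_0)\to0$ and $N^2\Phi_2(S_0)\to0$. Lemma 3.1 then gives
$$\sum_k\mathsf E\varphi(u_k)=\sum_k\mathsf E\Phi_1(J_k)\to0.\tag{5.3}$$
From Lemma 2.3 and (5.1)–(5.3),
$$\Im L_n(z)-\sum_k\Im u_k(z)\to\Im\mathcal M(z)\quad\text{in }L^1.$$

All these quantities are bounded in $L^1$ uniformly on compact sets, so the limits may be integrated against $f'$. A linear combination of the variables in the lemma is thus, up to a term tending to zero in $L^1$, a constant plus a martingale. The sum of the conditional variances of this martingale converges to the asserted value, because $\Im u\,\Im u'=\frac12\Re(u\overline{u'}-uu')$. Its Lindeberg condition follows from (5.3) and the convexity of $\varphi$. The martingale central limit theorem [Billingsley (1995), Theorem 35.12] completes the proof. □

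PROOF OF THEOREM 1.2 AND LEMMA 1.1(ii). Fix $x>0$ and take $m=N$, $A=-NxT^{-1}$. Then $W_N$ is congruent to $B_n-x$, so $nF^{B_n}(x)$ is the number of nonpositive eigenvalues of $W_N$.

Let $P(y)$ be the value of $\nu_0|1-Na_0|$ at $\zeta=iy$. Clearly $P\le2n$. Section 6 proves that
$$\mu_N(\{0\})=0,\qquad\mu_N((-\infty,0])=nF^{c_n,H_n}(x),\tag{5.4}$$
$$\ln(1+P(0+))=\pi^2v_n(x),\qquad|P(y)-P(0+)|\le K\quad\text{if }y\Im s_N(iy)\le2,\tag{5.5}$$
$$Z_N=\operatorname{tr}\log(W_N-\zeta)-\int\log(\lambda-\zeta)\,d\mu_N(\lambda).\tag{5.6}$$
If $n\le2$, then $G_n$ and $v_n$ are bounded and there is nothing to prove. Otherwise choose $\zeta=i\eta$ with $\nu_N=2$. By Lemma 4.2, $e_N$ and the $\Gamma_k$ have bounded moments.

For real $\lambda$ let $\vartheta=-\arg(\lambda-i\eta)$. Then $\eta/(\lambda-i\eta)=e^{i\vartheta}\sin\vartheta$, and
$$|\pi I_{\{\lambda\le0\}}-\vartheta+\sin\vartheta\cos\vartheta|\le K\sin^2\vartheta.$$
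Integrate this against $\mu_N$ and against the eigenvalue counting measure of $W_N$. By (5.4) and (5.6),
$$|\pi G_n(x)+\Im Z_N|\le K(1+|e_N|).\tag{5.7}$$

Put $\Psi_k=\Phi_1(J_k)+|\Theta_1(J_k,J_k)|+|\Theta_1(J_k,\bar J_k)|$. By (4.7) and (3.2), $\mathsf E\Psi_k\le K\tau_k^{-1}(\tau_k/\tau_0+\delta_k)$. By (2.5), $\|\Psi_k\|_{L^4}\le K/\tau_k$. Interpolation gives
$$\sum_k\|\Psi_k\|_{L^2}\le K\sum_k\tau_k^{-1}(\tau_k/\tau_0+\delta_k)^{1/3}\le K.\tag{5.8}$$
Also $\sum_k|\Im a_k|\le K\sum_k|\beta|/(|\beta|+\tau_k)^2\le K$. By Lemma 2.3 and (4.3), both the conditional means of the $\varepsilon_k$ and their centered parts have sums bounded in $L^2$. Therefore
$$\Big\|\pi G_n(x)+\sum_k\Im u_k\Big\|_{L^2}\le K.\tag{5.9}$$

Taking expectations proves (i) for $x>0$. The case $x=0$ follows by right continuity, and $G_n(x)=0$ for $x<0$. Since $\mathsf E|u_k|^2\le K/\tau_k\le K/(N-k+2)$, (5.9) also proves Lemma 1.1(ii).

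By (1.4) and (4.3),
$$\big|\mathsf E_{k-1}(\Im u_k)^2-(1/\tau_k-\Re a_k)\big|\le\Psi_k+O(\rho_k^2).$$
By (4.2), the nonnegative sum $\sum_k(1/\tau_k-\Re a_k)$ is within $K$ of
$$\ln\frac{\tau_0}{\tau_N}-\ln\Big|\frac{\beta+\tau_0}{\beta+\tau_N}\Big|=\ln\frac{P(\eta)}2.$$
In particular $P(\eta)$ is bounded below, so by (5.5) the sum is within $K$ of $\pi^2v_n(x)$. Hence
$$\mathsf E\Big|\sum_k\mathsf E_{k-1}(\Im u_k)^2-\pi^2v_n(x)\Big|\le K.$$
With (5.9) this proves (ii).

Finally, (5.8) gives $\sum_k\mathsf E|u_k|^2I_{\{|u_k|>1\}}\le K$. When $v_n(x)\to\infty$, this implies the Lindeberg condition for the normalized martingale, and (iii) follows. □

## 6. Some derivations and calculations

We first verify (5.6) and (5.1). With $m=N$, the nonrandom part of $Z_N$ is the negative of
$$\operatorname{tr}\log(A+Nb-\zeta)+N(b-1-\log b).\tag{6.1}$$
By (2.3), the partial derivative of (6.1) in $b$ is $N(s+1-1/b)=0$. For fixed real $A$, its derivative in $\zeta$ is therefore $-s_N(\zeta)$. Since $b\to1$ as $\zeta\to i\infty$, (6.1) equals $\int\log(\lambda-\zeta)\,d\mu_N$. This is (5.6).

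When $A-\zeta=-NzT^{-1}$, multiply both matrices in $Z_N$ on each side by $(T/N)^{1/2}$. Deforming this factor continuously to $I$ shows that the imaginary parts of the two traces do not change. The matrices become $B_n-z$ and $bT-z$. The same differentiation, now in $z$, gives
$$\operatorname{tr}\log(bT-z)+N(b-1-\log b)=n\int\log(\lambda-z)\,dF^{c_n,H_n}(\lambda),$$
because $n^{-1}\operatorname{tr}(bT-z)^{-1}$ is the Stieltjes transform of $F^{c_n,H_n}$. This is (5.1).

We turn to (5.4). Let $A=-NxT^{-1}$, $\zeta=iy$ and $y\downarrow0$. If $b\to\infty$ along a sequence, (2.3) gives $s\to0$, so $b\to1$, a contradiction. If $b\to0$, it gives $s\to\operatorname{tr}A^{-1}$, although $s=1/b-1$. So $b$ stays in a compact subset of $\mathbb C\setminus\{0\}$. Thus $s$ is bounded and $\mu_N(\{0\})=0$.

The matrix (4.1) is congruent to a sample covariance matrix with population $T\otimes I_j$ and sample size $Nj$, minus $x$. Counting its nonpositive eigenvalues and letting $j\to\infty$ gives the second part of (5.4).

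For (5.5), write $w=\zeta_0$, so that $s=s_0(w)$ and $\zeta=g(w):=w+N/(1+s_0(w))$. Then $g'(w)=1-Na_0$ and
$$P=\Im w\,\Im s\,|g'(w)|=\Big(y\Im s+N\frac{(\Im b)^2}{|b|^2}\Big)|1-Na_0|.$$

Suppose $\Im\underline m_n(x)>0$. Then $Nx\underline m_n(x)$ is a zero of $g$ in $\mathbb C^+$. By the open mapping theorem and uniqueness in (2.3), $w$ tends to this zero. So $b\to-x\underline m_n(x)$ and $1-Na_0\to\underline m_n(x)^2/\underline m_n'(x)$, which identifies $P(0+)$.

Suppose instead that $\Im\underline m_n(x)=0$. The same argument applied to (1.3) shows that (1.3) has no solution in $\mathbb C^+$ at $z=x$. A nonreal limit point of $-b/x$ would be such a solution. Hence $\Im b\to0$ and $P(0+)=0$.

It remains to bound the variation of $P$. The rational function $-N/(1+s_0)$ is real on $\mathbb R$ and maps $\mathbb C^+$ into itself. So $g(w)=w+N-\sum_jd_j/(t_j-w)$, with $d_j>0$ and $t_j$ real. Put $p_j=d_j/|t_j-w|^2$ and $\vartheta_j=-\arg(t_j-w)$. Since $\Im\zeta>0$, we have $\sum p_j<1$. Therefore
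$$\Re g'\ge2\sum p_j\sin^2\vartheta_j,\qquad\Im g'=-2\sum p_j\sin\vartheta_j\cos\vartheta_j,\qquad\Im w\,g''=-2\sum p_je^{3i\vartheta_j}\sin\vartheta_j.$$
As $|e^{3i\vartheta}-\cos\vartheta|\le K\sin\vartheta$, we get $\Im w\,|g''|\le K|g'|$. Also $|s_0'(w)|\le\Im s/\Im w$ and $|dw/dy|=1/|g'|$. It follows that
$$\Big|\frac{dP}{dy}\Big|\le K\Im s,\qquad\Big|\frac{d\,\Im s}{dy}\Big|\le\frac{(\Im s)^2}P.$$
Let $\nu(y)=y\Im s$, an increasing function. Where $\nu\le2$ and $P\ge4$, the second bound gives $d\nu/dy\ge\frac12\Im s$, and so $|dP/dy|\le K\,d\nu/dy$. Thus $\max(P,4)$ varies by at most $K$ on $\{\nu\le2\}$, which proves (5.5).

Next we derive (1.9). For $T_n=I$, expanding the fourth moments gives
$$\Theta_1(I,I)=\operatorname{Var}|X|^2-2n,\qquad\mathsf E(X^\top Y)^4=3n^2+6n+6\Theta_1(I,I)+\Theta_2(I,I,I,I).$$
Let $\varpi(z)=\sqrt c\,\underline m(z)/(1+\underline m(z))$. Then $|\varpi|<1$ and $z=1+c-\sqrt c(\varpi+1/\varpi)$. We have $a=\varpi(z_1)\varpi(z_2)$ and $\theta=\theta_1a+\theta_2a^2/2$. Hence
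$$\mathcal V=\sum_{j\ge1}d_ja^j,\qquad d_1=2+\theta_1,\quad d_2=1+\theta_2/2,\quad d_j=2/j\ \ (j\ge3).$$

The boundary value of $\varpi$ is $-e^{-i\vartheta}$ at $x=1+c+2\sqrt c\cos\vartheta$, $0<\vartheta<\pi$, and it is real elsewhere. Integration by parts gives
$$\frac1\pi\int f'(x)\,\Im\varpi(x+i\varepsilon)^j\,dx\to(-1)^{j+1}\frac{j\hat f_j}2.$$
By (1.10) and Lemma 1.1(i), this convergence also holds in $\ell^2$ with weights $d_j$. The variance in (1.9) follows. The mean follows by applying the same limit to $-\theta(z,z)/2=-\theta_1\varpi^2/2-\theta_2\varpi^4/4$.

Finally we treat the opening example. The expectation $\mathsf E\prod_iX(t_i)$ equals $1$ if $\sum_iq(t_i)=0$ for every polynomial $q$ of degree at most two, and equals $0$ otherwise. Odd moments therefore vanish, and $\mathsf EXX^\top=I$.

For four points, the linear polynomials force the form $t,\ t+v,\ t+w,\ t+v+w$. The quadratic monomials then require $v_iw_j+v_jw_i=0$ for all $i,j$, which says that $v$ and $w$ are linearly dependent over $\mathbb F_4$. So the four points either coincide in pairs or form an affine line. Two distinct points lie on exactly one line. Hence
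$$\operatorname{Var}(X^\top MX)\le4\sum_{s\ne t}M_{st}^2,\qquad\mathsf E(X^\top Y)^4=3n^2-2n+2n(n-1).$$
Thus (1.2) holds with $\kappa=4$, we have $\theta_1=-2$ and $\theta_2=2$, and (1.1) tends to $8c^2$.

The first condition in (d) is trivial because $|X|^2=n$. For the second, $\mathsf E(X^\top Y)^6$ is the number of sextuples of points with nonzero moment. The rows of the $d\times6$ matrix formed by such a sextuple span a self-orthogonal subspace of $\mathbb F_4^6$, which has dimension at most three. There are boundedly many such subspaces, so $\mathsf E(X^\top Y)^6\le Kn^3$, and (d) holds. The second term of (1.5) therefore cannot be omitted from Theorem 1.1.
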